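\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Detecting Non-Exchangeability in Dimension \textit{d}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many independent observations are needed to distinguish an exchangeable $d$-copula from one that differs by at least $\eps$, in the supremum norm, from one of its permutations. The margins are continuous and unknown, and the copula is arbitrary. For fixed error probabilities and $\eps$ bounded away from $1$, the answer has exact order $d^{3/2}/\eps^2$. For $d\to\infty$ and $\eps\to0$ we also find the limit of the maximin power, and with it the sharp constant. For small $\eps$, known margins lower the order to $d/\eps^2$, while estimating the non-exchangeability requires order $d^2/\eps^2$. The results concern sample size, not computing time.
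\end{abstract}
\maketitle

\section{Introduction}
Let $\bm X$ be a $d$-dimensional random vector with continuous margins $F_1,\dots,F_d$. Its copula $C$ is the distribution function of the vector $\bm U$ with components $U_j=F_j(X_j)$. Many models in use, among them all Archimedean ones, make $C$ invariant under permutations of its arguments. One would like to check this invariance on data before fitting such a model. We write $\bm u_\pi=(u_{\pi(1)},\dots,u_{\pi(d)})$ for $\pi\in S_d$.

\begin{definition}
The \emph{non-exchangeability} of a $d$-copula $C$ is
\[
\mu(C)=\max_{\pi\in S_d}\ \sup_{\bm u\in[0,1]^d}|C(\bm u)-C(\bm u_\pi)|,
\]
and $C$ is \emph{exchangeable} if $\mu(C)=0$.
\end{definition}

The largest value of $\mu$ is $1/3$ for $d=2$ \citep{KM,Nelsen}. \citet{HS14} showed that in general it is $(d-1)/(d+1)$. They proposed $\mu$, divided by this maximum, as a measure of non-exchangeability, and their stated motivation was the search for tests. Their theorem says how large $\mu$ can be. Here we ask how large it has to be before a test can detect it.

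Several tests are available. For $d=2$ see \citet{GNQ}, \citet{BS} and \citet{BG}. \citet{HS17} treat an arbitrary fixed dimension, with asymptotic guarantees under smoothness conditions. \citet{PND} test the structure that exchangeability imposes on rank correlation matrices, and \citet{BP} study the empirical copula in growing dimension through its margins of fixed order. To our knowledge, the optimal dependence on $d$ of a test of the full hypothesis has not been determined.

Two bounds follow from standard tools. If the margins are known, Vapnik--Chervonenkis (VC) theory shows that $O(d/\eps^2)$ observations suffice to detect $\mu(C)\ge\eps$. If they are unknown, the errors made in the $d$ margins can add up, and the empirical copula gives $O(d^2/\eps^2)$. We prove that the correct order for unknown margins is $d^{3/2}/\eps^2$, for $\eps$ bounded away from $1$. We also identify the constant as $d\to\infty$ and $\eps\to0$.

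The exponent $3/2$, and Gaussian limits for the maximin power, are familiar from testing a simple hypothesis against $\ell_1$-alternatives in the Gaussian sequence model; see \citet{IS}, whose method of random alternatives we use for the lower bounds. Our hypothesis, however, contains every exchangeable copula with every choice of margins. As in \citet{ADK}, we first fit a distribution from the hypothesis and then check the fit on fresh data. The main work is to show that, for any copula, the fit can hide non-exchangeability only through errors of its margins at certain identifiable levels. Under the hypothesis, the margins at these same levels are aligned more accurately than any single margin can be estimated.

\section{Main Result}
We observe $n$ independent copies of $\bm X$. Fix $0<\alpha<\beta<1$. A test, possibly randomized, has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every distribution with continuous margins and an exchangeable copula. For $0<\eps\le\frac{d-1}{d+1}$ the \emph{maximin power} is
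\[
\beta_n(d,\eps)=\sup_{\text{tests of level }\alpha}\ \inf\Pr(\text{the test rejects}),
\]
where the infimum is over all distributions with continuous margins and $\mu(C)\ge\eps$. Let $n^*(d,\eps)$ be the smallest $n\ge1$ with $\beta_n(d,\eps)\ge\beta$. We denote the standard normal distribution function by $\Phi$ and put $z_p=\Phi^{-1}(p)$. Define a constant $\kappa$ by
\begin{equation}\label{kappa}
\kappa^{-2/3}=\max_m\sum_{k\in\mathbb Z\setminus\{0\}}\Bigl(\int_0^1\frac{\sin^2(\pi kt)}{\pi^2k^2}\,m(dt)\Bigr)^{2/3},
\end{equation}
where $m$ runs through the probability measures on $[0,1]$. The maximum exists by weak compactness, as the series converges uniformly.

\begin{theorem}\label{main}
\textup{(a)} For every $\eps_0\in(0,1)$ there are constants $c,K>0$, depending only on $\alpha,\beta,\eps_0$, such that
\[
c\,\frac{d^{3/2}}{\eps^2}\le n^*(d,\eps)\le K\,\frac{d^{3/2}}{\eps^2}
\qquad\text{for all } d\ge2,\quad 0<\eps\le\min\Bigl\{\eps_0,\frac{d-1}{d+1}\Bigr\}.
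\]
\textup{(b)} If $d\to\infty$, $\eps\to0$ and $n\eps^2d^{-3/2}\to\lambda\in(0,\infty)$, then
\[
\beta_n(d,\eps)\longrightarrow\Phi\Bigl(\frac{\kappa\lambda}{\sqrt2}-z_{1-\alpha}\Bigr).
\]
\end{theorem}

\noindent\textbf{Remarks:}

\noindent i) The copulas may be singular, and in (b) there is no restriction on the relative speed of $d$ and $\eps$.

\noindent ii) Part (a) covers, for instance, $\eps=0.99$ and large $d$. Thus $o(d^{3/2})$ observations do not suffice even against copulas within one percent of the maximum found by Harder and Stadtm\"uller.

\noindent iii) Using $\sin^2\le1$ in one direction and the uniform $m$ in the other gives $1\le\kappa\,\pi^{-2}(2\zeta(4/3))^{3/2}\le2$, so $0.51<\kappa<1.03$.

\noindent iv) The test in the proof searches through all exchangeable copulas. We do not claim that it can be computed efficiently.

\begin{corollary}
As $d\to\infty$ and $\eps\to0$,
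\[
n^*(d,\eps)\sim\frac{\sqrt2\,(z_{1-\alpha}+z_\beta)}{\kappa}\cdot\frac{d^{3/2}}{\eps^2}.
\]
\end{corollary}
\begin{proof}
The maximin power is nondecreasing in $n$. The limit in Theorem~\ref{main}(b) is strictly increasing in $\lambda$ and equals $\beta$ at $\lambda=\sqrt2(z_{1-\alpha}+z_\beta)/\kappa$.
\end{proof}

\section{Proof of the main result}
The first lemma explains the constant $\kappa$. Lemmas \ref{adm}--\ref{stat} construct the test, and Lemma~\ref{sharp} and two examples give the lower bounds.

Let $L^2_0$ be the space of real square integrable functions on $[0,1]$ with integral zero. For $\theta\in L_0^2$ put $\|\theta\|_*=\sup_J|\int_J\theta|$, where $J$ runs through all intervals. This is the maximum minus the minimum of a primitive of $\theta$. The Hilbert--Schmidt and operator norms are written $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\op}$.

\begin{lemma}\label{const}
\textup{(i)} There is a positive semidefinite operator $A$ on $L^2[0,1]$ with $\|A\|_{\HS}=1/\kappa$ and $\|\theta\|_*^2\le\langle\theta,A\theta\rangle$ for all $\theta\in L_0^2$.

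\noindent\textup{(ii)} For every $\kappa'>\kappa$ there is a symmetric random element $\theta$ of $L_0^2$, whose values are finitely many bounded functions, such that $\E\|\theta\|_*=1$ and $\E\langle\theta,\theta'\rangle^2\le\kappa'^2$. Here $\theta'$ is an independent copy of $\theta$.
\end{lemma}
\begin{proof}
Let $m$ be a maximizer in \eqref{kappa}. For $k\ne0$ put $f_k(t)=\sin^2(\pi kt)/(\pi k)^2$ and $c_k=\int f_k\,dm$, and let $S=\sum c_k^{2/3}=\kappa^{-2/3}$. The Fourier coefficients of an interval $J$ satisfy $|\widehat{1_J}(k)|^2=f_k(|J|)$.

Differentiate the series in \eqref{kappa} along $(1-s)m+s\delta_t$ at $s=0+$. This can be done termwise, because the difference quotients are monotone by concavity. For irrational $t$, a vanishing $c_k$ would make the derivative $+\infty$. Hence all $c_k$ are positive, and $\sum f_k(t)c_k^{-1/3}\le S$ for all $t$. By Parseval and Cauchy--Schwarz,
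\[
\Bigl|\int_J\theta\Bigr|^2\le S\sum_{k\ne0}c_k^{1/3}|\hat\theta(k)|^2.
\]
Let $A$ multiply the $k$th Fourier coefficient by $Sc_k^{1/3}$ and vanish on constants. Then $\|A\|_{\HS}^2=S^3$, which proves (i).

For (ii), let $J$ be a random arc of $\mathbb R/\mathbb Z$ with uniform position and an independent length of law $m$. With an independent fair sign, put
\[
\theta(x)=\pm\sum_{0<|k|\le M}c_k^{-1/3}\,\widehat{1_J}(k)e^{2\pi ikx},\qquad S_M=\sum_{0<|k|\le M}c_k^{2/3}.
\]
The arc or its complement is an interval, so $\E\|\theta\|_*\ge\E|\int_J\theta|=S_M$. The covariance operator of $\theta$ is diagonal with entries $c_k^{1/3}$, so $\E\langle\theta,\theta'\rangle^2=S_M$. After scaling to $\E\|\theta\|_*=1$ the last quantity is at most $S_M^{-3}$, which tends to $\kappa^2$ as $M\to\infty$. Finally, $\theta$ is bounded in a space of finite dimension, so it can be rounded symmetrically to finitely many values with an arbitrarily small loss.
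\end{proof}

From here to Lemma~\ref{stat} we assume
\begin{equation}\label{regime}
d\to\infty,\qquad 0<\eps\le\tfrac{d-1}{d+1},\qquad n\eps^2d^{-3/2}\to\lambda\in(0,\infty).
\end{equation}
In particular $n^{-1}=O(d^{-3/2})$. All estimates hold for large $d$, uniformly in the distribution $P$ of $\bm X$. The symbol $\Ot$ hides constants and fixed powers of $\log d$. Put
\[
r=\frac{d^{3/4}}{\sqrt n},\qquad W=\frac{(\log d)^2}{\sqrt n},\qquad b=\frac{r}{d\log d},\qquad\tau=d^{-4/3},\qquad\eta=d^{-1/100}.
\]
Choose an integer $\ell_1$ such that $h=2^{-\ell_1}$ is within a factor $2$ of $d^{-1/2}(\log d)^{-6}$. Then
\begin{equation}\label{orders}
W=\Ot(d^{-3/4}),\quad W^2=o(\tau),\quad W+\tau=o(h),\quad db+dW\sqrt h+d^{2/3}W=o(r).
\end{equation}

We set aside two pilot samples, each of size $n_0=\lfloor n/\log d\rfloor$. Let $\hat F_j$ be the empirical margins of the first, and let $\hat P$ be the empirical measure of the second. For each nonempty set of the form $R=\{1,\dots,m\}\setminus\{j,k\}$ with $m,j,k\le d$, put $Z_R(\bm x)=\max_{i\in R}\hat F_i(x_i)$. Let $\mathcal B$ consist of all sets
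\[
\{x_j\in J,\ x_k\in J'\}\quad\text{and}\quad\{x_j\in J,\ Z_R(\bm x)\in J'\},
\]
where $J,J'$ are real intervals and $j=k$ is allowed.

\begin{definition}
A distribution $P'$ with continuous margins is \emph{admissible} if its margins are uniformly within $W$ of the $\hat F_j$, its distribution function is uniformly within $\sqrt d\,W$ of that of $\hat P$, and
\[
\bigl|(P'(B)+\tau)^{1/2}-(\hat P(B)+\tau)^{1/2}\bigr|\le W\qquad\text{for all }B\in\mathcal B.
\]
\end{definition}

\begin{lemma}\label{adm}
The true distribution $P$ is admissible with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The first condition follows from $\Pr(\|\hat F_j-F_j\|_\infty>x)\le2e^{-2n_0x^2}$ \citep{Massart}. For the other two we use a theorem of \citet{LLS}; see also \citet[Theorem 2.11]{HPS}, whose Theorem 2.13 applies it in the same way. For a class of VC dimension at most $V$, and for $0<v\le1/2$ and $a,q\in(0,1)$, it states that with probability at least $1-q$ all sets $B$ in the class satisfy
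\begin{equation}\label{lls}
|\hat P(B)-P(B)|\le a\bigl(\hat P(B)+P(B)+v\bigr),\quad\text{provided}\quad n_0\ge\frac{K_0}{a^2v}\Bigl(V\log\frac1v+\log\frac1q\Bigr).
\end{equation}
Here $K_0$ is an absolute constant. Lower orthants have $V=d$, so $v=1/2$ and $q=1/d$ give the second condition.

Given the first pilot sample, $\mathcal B$ is a union of at most $2d^4$ classes with $V\le4$. Apply \eqref{lls} to each class and each $v=2^i\tau\le1/2$, $i\ge0$, with $q=d^{-5}$ and $a$ of order $\sqrt{\log d/(n_0v)}=o(1)$. For a given $B$, use a value $v$ of the order of $\hat P(B)+P(B)+\tau$. The difference of the square roots is then $O(\sqrt{\log d/n_0})=o(W)$.
\end{proof}

The first step of the test is to \emph{reject if no admissible distribution has an exchangeable copula}. Otherwise choose such a distribution $P^\circ$, with copula $C^\circ$ and margins $F_j^\circ$. The choice can be made measurably. Indeed, admissibility is preserved when the pilot data and the candidate undergo the same increasing homeomorphisms of the coordinates. So it suffices to choose once for each pattern of pooled pilot ranks and to transport the choice by piecewise linear maps.

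Until the end of the proof of Lemma~\ref{stat} we condition on pilot samples for which $P$ is admissible and $P^\circ$ exists. The estimates are uniform in these samples too. Since $W\le\sqrt\tau$,
\begin{equation}\label{close}
|P(B)-P^\circ(B)|\le8W\sqrt{P^\circ(B)+\tau}\qquad(B\in\mathcal B).
\end{equation}
Put $Y_j=F_j^\circ(X_j)$. Then $|Y_j-U_j|\le2W$, and $\bm Y$ has distribution function $C^\circ$ under $P^\circ$. Define
\[
p_j(t)=P(Y_j\le t),\qquad\bar p=\frac1d\sum_jp_j,\qquad D_j=p_j-\bar p.
\]
A possible atom of $Y_j$ at $0$ is counted as lying immediately to the right of $0$. That is, $\{Y_j\le0\}$ is read as empty and $(0,t]$ as $[0,t]$. Thus $D_j(0)=D_j(1)=0$. The events $\{Y_j\le t\}$ and $\{U_j\le p_j(t)\}$ agree $P$-almost surely. Therefore, for arguments in $[0,1]$,
\begin{gather}
|C(p_1(t_1),\dots,p_d(t_d))-C^\circ(\bm t)|\le2\sqrt d\,W,\label{fit}\\
|p_j(t)-t|\le2W,\qquad|p_j(t)-p_j(s)-(t-s)|\le8W\sqrt{|t-s|+\tau}.\label{mod}
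\end{gather}

Next we locate the levels at which $C^\circ$ reacts to a small change of one argument. For $1\le N\le d$ consider the \emph{record measure}
\[
\nu_N(J)=P^\circ\bigl(Y_N\in J,\ Y_N>Y_i\text{ for all }i<N\bigr).
\]
It is bounded by Lebesgue measure. By exchangeability it decreases in $N$ and has total mass at most $1/N$.

Call a power of two $N\in[d^{2/3},d)$ a \emph{scale}, and call the intervals $[(i-1)h,ih]\subset[0,1]$ \emph{cells}. A \emph{candidate} in a cell $I$ is a pair $(N,J)$ of a scale and a closed interval $J\subset I$ with $|J|\le W$ and $\nu_N(J)\ge b$. Its \emph{weight} is $(N/d)^{1/4}\,b/|J|$. In each cell that has a candidate, choose one of maximal weight $w_I$, and denote it by $(N_I,J_I)$. The left endpoint $z_I$ of $J_I$ is the \emph{landmark} of $I$. We have $1\ge w_I\ge d^{-1/12}b/W>\eta^{34}$. For $g=0,\dots,33$ put
\[
\Lambda^g=\{0,1\}\cup\{z_I:\eta^{g+1}<w_I\le\eta^g\}.
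\]
These sets depend on $C^\circ$ only. For a finite set $\Lambda\subset[0,1]$ write
\[
\osc(D_j,\Lambda)=\max_\Lambda D_j-\min_\Lambda D_j,\qquad\Omega(\Lambda)=\Bigl(\sum_j\osc(D_j,\Lambda)^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{reduce}
For any copula $C$,
\[
\mu(C)\le\sqrt d\,\Omega(\Lambda^0)+4\sqrt d\sum_{g\ge1}\eta^g\,\Omega(\Lambda^g)+o(r).
\]
\end{lemma}
\begin{proof}
Given $\bm u$, let $t_j=\inf\{t\in[0,1]:p_j(t)\ge u_j\}$ and $s_j=\inf\{t\in[0,1]:\bar p(t)\ge u_j\}$. By \eqref{mod} all jumps of $p_j$ and $\bar p$ are at most $8W\sqrt\tau$. So $p_j(t_j)$ and $\bar p(s_j)$ are within this distance of $u_j$. Another use of \eqref{mod} gives
\begin{equation}\label{shift}
|t_j-s_j|\le5W,\qquad t_j-s_j=-D_j(s_j)+O(W\sqrt h).
\end{equation}
The Lipschitz property of $C$, \eqref{fit} and \eqref{orders} yield $C(\bm u)=C^\circ(\bm t)+o(r)$. Note that $C^\circ(\bm s)$ is a symmetric function of $\bm u$.

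Let $\bm v\le\bm v'$ componentwise. Order the indices so that the $v_j$ are nondecreasing, and let $i(j)$ be the position of $j$. Suppose $\bm Y\le\bm v'$ but not $\bm Y\le\bm v$, and let $j$ be the first index in this order with $Y_j>v_j$. Then $Y_j\in(v_j,v_j']$, and $Y_j$ exceeds all preceding components. Hence
\begin{equation}\label{record}
C^\circ(\bm v')-C^\circ(\bm v)\le\sum_j\nu_{i(j)}(v_j,v_j'].
\end{equation}
Take $\bm v=\bm s$ and $\bm v'=\bm s\vee\bm t$. The terms with $i(j)<2d^{2/3}$ contribute $O(d^{2/3}W)=o(r)$. For any other term there is a scale $N\in[i(j)/2,i(j))$, and $\nu_{i(j)}\le\nu_N$. Cut $(v_j,v_j']$ into at most six pieces, each of length at most $W$ and contained in a cell. Cut each piece into consecutive intervals of $\nu_N$-mass $b$ and a remainder of smaller mass. The closure $J$ of an interval of mass $b$ gives a candidate in its cell $I$, so $b\le\min\{1,(d/N)^{1/4}w_I\}|J|$. Thus either the term is at most $6b$, or
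\[
\nu_{i(j)}(v_j,v_j']\le6b+\min\bigl\{1,(2d/i(j))^{1/4}w_I\bigr\}(t_j-s_j)^+
\]
for a cell $I$ with $|z_I-s_j|\le2h$. In that case \eqref{mod} and \eqref{shift} give $(t_j-s_j)^+\le(-D_j(z_I))^++O(W\sqrt h)$.

We bound the minimum by its first entry if $w_I>\eta$, and by its second entry otherwise. Since $\sum_{i\le d}(2d/i)^{1/2}\le4d$, Cauchy--Schwarz and \eqref{orders} give
\[
C(\bm u)-C^\circ(\bm s)\le-\sum_j\min_{\Lambda^0}D_j+2\sqrt d\sum_{g\ge1}\eta^g\Omega(\Lambda^g)+o(r).
\]
Taking $\bm v=\bm s\wedge\bm t$ and $\bm v'=\bm s$ in \eqref{record} gives the same bound for $C^\circ(\bm s)-C(\bm u)$, with $\sum_j\max_{\Lambda^0}D_j$ as the first term. Add the first bound at $\bm u$ to the second at $\bm u_\pi$, and use $\sum_j\osc(D_j,\Lambda^0)\le\sqrt d\,\Omega(\Lambda^0)$.
\end{proof}

At a general point we only know that $D_j=\Ot(n^{-1/2})$. Under the hypothesis much more is true at the landmarks.

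\begin{lemma}\label{rigid}
If $C$ is exchangeable, then $\sum_Iw_I^2D_j(z_I)^2=\Ot(d^{-5/9}/n)$, uniformly in $j$.
\end{lemma}
\begin{proof}
Fix a cell $I$ with a landmark, and write $N=N_I$, $J=J_I=[z,z']$ and $H=N^{-1/3}$. Put
\[
e=e_I=W\Bigl(\sqrt{W+\tau+\nu_N[z,z+2H]}+N^{-2/3}\Bigr).
\]
As $N\ge d^{2/3}$, we have $e=\Ot(d^{-1/3}n^{-1/2})=o(b)$. We claim that
\begin{equation}\label{pair}
|p_j(z)-p_k(z)|=O(e\,|J|/b)\qquad\text{for all }j\ne k.
\end{equation}

Choose one of the sets $R$ that has $N-1$ elements and contains neither $j$ nor $k$. Let $\mathcal A=\{Z_R(\bm X)\le z'+W\}$. Since $|Z_R(\bm X)-\max_RY_i|\le W$,
\[
\{\max\nolimits_RY_i\le z'\}\subset\mathcal A\subset\{\max\nolimits_RY_i\le z'+2W\}.
\]
The event $\mathcal A$ is $P$-almost surely determined by $(U_i)_{i\in R}$, and $P^\circ$-almost surely by $(Y_i)_{i\in R}$. As $C$ and $C^\circ$ are exchangeable, the measures
\[
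\rho=P(U_i\in\cdot\,,\mathcal A),\qquad\rho^\circ=P^\circ(Y_i\in\cdot\,,\mathcal A)
\]
are the same for $i=j$ and $i=k$. The measure $\rho^\circ$ is bounded by Lebesgue measure. By the inclusions above, $\rho^\circ\ge\nu_N$ on $J$ and $\rho^\circ\le\nu_N$ on $(z'+2W,\infty)$.

We have $W=o(H)$, and $\nu_N$ has mass at most $1/N$. Hence $[z+H,z+2H]$ contains an interval $[y-4W,y+4W]$ whose $\rho^\circ$-mass is $O(W/(NH))=O(e)$. If $y\ge1$, then $p_j(y)=p_k(y)=1$. If $y<1$, both numbers lie in $[y-2W,y+2W]$, and by \eqref{close}
\[
\rho[y-2W,y+2W]\le P(Y_j\in[y-4W,y+4W],\mathcal A)=O(e).
\]
In both cases $\rho[0,p_j(y)]=\rho[0,p_k(y)]+O(e)$.

For $s\in J$ we have $\rho^\circ(s,y]\le3W+\nu_N[z,z+2H]$. So \eqref{close} gives, for $i\in\{j,k\}$,
\[
\rho[0,p_i(y)]-\rho[0,p_i(s)]=P(Y_i\in(s,y],\mathcal A)=\rho^\circ(s,y]+O(e).
\]
Subtracting two of these relations, we get for $s<s'$ in $J$
\begin{equation}\label{key}
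\nu_N(s,s']\le\rho^\circ(s,s']=\rho[0,p_k(s')]-\rho[0,p_j(s)]+O(e).
\end{equation}
By symmetry assume $x=p_j(z)-p_k(z)\ge0$. If $x\le32e$, then \eqref{pair} holds because $|J|\ge b$. Otherwise \eqref{mod} shows that $p_j(s)-p_k(s')\ge x-(s'-s)-16e\ge0$ whenever $s'-s\le x/2$. By \eqref{key}, every subinterval of $J$ of length at most $x/2$ then has $\nu_N$-mass $O(e)$. Thus $b\le\nu_N(J)=O(e+e|J|/x)$, and \eqref{pair} follows from $e=o(b)$.

Averaging \eqref{pair} over $k$ gives $w_I^2D_j(z_I)^2=O((N_I/d)^{1/2}e_I^2)$. Now fix a scale $N$. At most $\min\{1/h,1/(Nb)\}$ cells have $N_I=N$, and each point lies in $O(H/h)$ of their intervals $[z_I,z_I+2H]$. Therefore
\[
\sum_{I:N_I=N}e_I^2=O\Bigl(W^2\Bigl(\frac W{Nb}+\frac\tau h+\frac{N^{-4/3}}h\Bigr)\Bigr)=\frac1n\,\Ot\Bigl(\frac{d^{1/4}}N+d^{-5/6}+\frac{d^{1/2}}{N^{4/3}}\Bigr).
\]
After multiplication by $(N/d)^{1/2}$, the last three terms are at most $d^{-7/12}$, $d^{-5/6}$ and $d^{-5/9}$. Summing over the $O(\log d)$ scales finishes the proof.
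\end{proof}

We now pass from oscillations to a quadratic functional that has an unbiased estimator. For a step function $\phi$ on $[0,1]$ with values in a Euclidean space, put
\[
Q[\phi]=\sum_j\Bigl|\int\phi\,dD_j\Bigr|^2.
\]
For each $g$ choose sets $\{0,1\}=\Lambda_0^g\subset\Lambda_1^g\subset\dots\subset\Lambda_{\ell_1}^g\subset\Lambda^g$ such that $\Lambda_\ell^g$ is a maximal subset of $\Lambda^g$ with mutual distances at least $2^{-\ell}$. The \emph{gaps} of such a set are the intervals $(s,t]$ between its consecutive points. For $1\le\ell\le\ell_1$ let $\phi_{g,\ell}$ be the vector of indicators of those gaps of $\Lambda_\ell^g$ that are shorter than $2^{1-\ell}$.

Let $\ell_0=\lceil\log_2\log d\rceil$. The functions $\chi_J=1_J/\sqrt{|J|}$, where $J$ runs through all gaps of $\Lambda^0_{\ell_0}$, are orthonormal. With $A$ from Lemma~\ref{const}, let $A_*$ be the matrix $(\langle\chi_J,A\chi_{J'}\rangle)$, and put $\phi_*=A_*^{1/2}(\chi_J)_J$. Then $\int_0^1\phi_*\phi_*^\top=A_*$ and $\|A_*\|_{\HS}\le1/\kappa$. Since $|J|\ge2^{-\ell_0}$, the vector $\phi_*$ is the image of $(1_J)_J$ under a linear map of norm $\Ot(1)$. Define
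\[
Q=Q[\phi_*]+\sum_{g,\ell}\omega_{g,\ell}\,Q[\phi_{g,\ell}],\qquad
\omega_{0,\ell}=\ell^2\,1_{\{\ell>\ell_0\}},\qquad\omega_{g,\ell}=\eta^{2g-1}\ell^2\quad(g\ge1).
\]

\begin{lemma}\label{quad}
For any copula $C$ we have $\mu(C)\le(1+o(1))\sqrt{dQ}+o(r)$. If $C$ is exchangeable, then $Q=o(\sqrt d/n)$.
\end{lemma}
\begin{proof}
By maximality, a point of $\Lambda_\ell^g\setminus\Lambda_{\ell-1}^g$ has distance less than $2^{1-\ell}$ from a point of $\Lambda_{\ell-1}^g$. No point of $\Lambda_\ell^g$ fits between the two, so they bound one of the gaps used in $\phi_{g,\ell}$. Every point of $\Lambda^g$ is within $h$ of $\Lambda_{\ell_1}^g$. By \eqref{mod} and Minkowski's inequality, for $0\le k\le\ell_1$,
\[
\Omega(\Lambda^g)\le\Omega(\Lambda_k^g)+2\sum_{\ell>k}Q[\phi_{g,\ell}]^{1/2}+O(W\sqrt{dh}).
\]
For $g\ge1$ take $k=0$, where $\Omega(\Lambda_0^g)=0$. For $g=0$ take $k=\ell_0$, and put $\theta_j=\sum_J(\int\chi_J\,dD_j)\chi_J\in L_0^2$. The primitive of $\theta_j$ agrees with $D_j$ on $\Lambda_{\ell_0}^0$. So Lemma~\ref{const} gives
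\[
\Omega(\Lambda_{\ell_0}^0)^2\le\sum_j\langle\theta_j,A\theta_j\rangle=Q[\phi_*].
\]
Insert these bounds in Lemma~\ref{reduce}. By Cauchy--Schwarz,
\[
\mu(C)\le\sqrt{dQ}\,\Bigl(1+4\sum_{\ell>\ell_0}\ell^{-2}+O(\eta)\Bigr)^{1/2}+o(r),
\]
which is the first claim.

If $C$ is exchangeable, Lemma~\ref{rigid} gives
\[
Q[\phi_{g,\ell}]\le4\sum_j\sum_{z\in\Lambda^g}D_j(z)^2=\Ot(\eta^{-2g-2}d^{4/9}/n),
\]
and likewise $Q[\phi_*]=\Ot(\eta^{-2}d^{4/9}/n)$. Hence $Q=\Ot(\eta^{-3}d^{4/9}/n)$, and $\frac49+\frac3{100}<\frac12$.
\end{proof}

\begin{lemma}\label{stat}
Let $\sigma=\sqrt{2d}/(\kappa n)$. There is a randomized statistic $Z$, computed from $P^\circ$ and the remaining $n'=n-2n_0$ observations, such that along any sequence of distributions and pilot samples as above
\[
Z=(1+o_P(1))\,Q/\sigma+Z',\qquad Z'\to N(0,1)\text{ in distribution}.
\]
\end{lemma}
\begin{proof}
We use a $U$-statistic of the type known from tests for high-dimensional means \citep{CQ}. For each of our maps $\phi$ put
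\[
\Psi(\bm y)=\Bigl(\phi(y_j)-\frac1d\sum_k\phi(y_k)\Bigr)_{j\le d},\qquad
T[\phi]=\frac1{n'(n'-1)}\sum_{i\ne i'}\langle\Psi(\bm Y^i),\Psi(\bm Y^{i'})\rangle,
\]
where $\bm Y^1,\dots,\bm Y^{n'}$ are the remaining observations, transformed by the $F_j^\circ$. Let $m$ and $\Sigma$ be the mean and covariance of $\Psi(\bm Y)$ under $P$, so that $|m|^2=Q[\phi]$. Expanding around $m$ splits $T[\phi]-Q[\phi]$ into a centered linear term and a degenerate $U$-statistic. Their variances are at most
\begin{equation}\label{var}
\frac{4Q[\phi]\,\|\Sigma\|_{\op}}{n'}\qquad\text{and}\qquad\frac{2\|\Sigma\|_{\HS}^2}{n'(n'-1)},
\end{equation}
with equality for the second.

Under $P^\circ$ the vector $\Psi(\bm Y)$ has mean zero and covariance $\Sigma^\circ=\Pi\otimes(\Gamma_1-\Gamma_2)$. Here $\Pi$ is the centering projection of $\mathbb R^d$, and $\Gamma_1=\Cov\phi(Y_1)$, $\Gamma_2=\Cov(\phi(Y_1),\phi(Y_2))$ are computed under $P^\circ$. The matrix $\Gamma_1+(d-1)\Gamma_2$ is the covariance of $d^{-1/2}\sum_j\phi(Y_j)$, hence positive semidefinite. It follows that
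\[
0\preceq\Gamma_1-\Gamma_2\preceq\frac d{d-1}\Gamma_1\preceq\frac d{d-1}\int_0^1\phi\phi^\top.
\]
Consequently $\|\Sigma^\circ\|_{\op}=O(1)$, and
\begin{equation}\label{hs}
\|\Sigma^\circ\|_{\HS}^2\le\frac{d^2}{d-1}\,\kappa^{-2}\ \text{ for }\phi_*,\qquad\|\Sigma^\circ\|_{\HS}^2\le\frac{d^2}{d-1}\,2^{1-\ell}\ \text{ for }\phi_{g,\ell}.
\end{equation}

Suppose $\phi$ is a vector of indicators of at most $1/h$ disjoint intervals. Squaring \eqref{close} and summing shows that the second moment matrices of $(\phi(Y_j))_j$ under $P$ and $P^\circ$ have squared Hilbert--Schmidt distance at most $64d^2W^2(1+\tau/h^2)$. In the same way $|m|^2\le64dW^2(1+\tau/h)$. Since $\Psi$ is an orthogonal projection of this vector,
\begin{equation}\label{sig}
\|\Sigma-\Sigma^\circ\|_{\HS}=\Ot(d^{1/4}),\qquad\|\Sigma\|_{\op}=\Ot(d^{1/4}).
\end{equation}
Applying a linear map of norm $\Ot(1)$ gives \eqref{sig} for $\phi_*$ as well.

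Let $T=T[\phi_*]+\sum\omega_{g,\ell}T[\phi_{g,\ell}]$. We have $\sum\omega_{g,\ell}=\Ot(1)$ and $\sum\omega_{g,\ell}2^{-\ell/2}=o(1)$. By \eqref{var}--\eqref{sig} and Minkowski's inequality, the linear terms together have standard deviation $\Ot(d^{1/8}\sqrt{Q/n})=o(Q+\sigma)$. The weighted degenerate terms of the $\phi_{g,\ell}$ together have standard deviation $o(\sigma)$. So $T=Q+T_*+o_P(Q+\sigma)$, where $T_*$ is the degenerate term of $\phi_*$.

From now on $\phi=\phi_*$. The number $s^2=\min\{1,\kappa^2\|\Sigma^\circ\|_{\HS}^2/d\}$ is determined by $C^\circ$, and $T_*/\sigma$ has variance $s^2+o(1)$. With an independent standard normal $\xi$, put
\[
Z=T/\sigma+\sqrt{1-s^2}\,\xi.
\]
It remains to show that $T_*/\sigma\to N(0,s_0^2)$ along every subsequence on which $s^2\to s_0^2$. This is clear if $s_0=0$.

Otherwise we use \citet[Theorem 1]{Hall}. It states that a standardized degenerate $U$-statistic with symmetric kernel $H$, depending on $n'$, is asymptotically standard normal if
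\[
\frac{\E G^2+\E H^4/n'}{(\E H^2)^2}\to0,\qquad G(\bm y,\bm y')=\E H(\bm Y,\bm y)H(\bm Y,\bm y').
\]
(The law of $\bm Y$ may vary, since $\bm Y$ can be written as a function of a uniform variable.) Our kernel is $H(\bm y,\bm y')=\langle\Psi(\bm y)-m,\Psi(\bm y')-m\rangle$. Here $\E H^2=\|\Sigma\|_{\HS}^2$ has exact order $d$, and $\E G^2=\operatorname{tr}\Sigma^4\le\|\Sigma\|_{\op}^2\|\Sigma\|_{\HS}^2=\Ot(d^{3/2})$. Since $|H|=\Ot(d)$, also $\E H^4/n'=\Ot(d^3/n)=\Ot(d^{3/2})$. So the condition holds.
\end{proof}

We turn to the lower bounds. In the next construction a rare event has exactly one large component, which lies in a narrow window. This makes the copula add up small shifts of the $d$ margins, in the way that the extremal copula of \citet{HS14} adds up changes of its arguments.

\begin{lemma}\label{sharp}
Under the assumptions of Theorem~\ref{main}\textup{(b)}, $\limsup\beta_n(d,\eps)\le\Phi(\kappa\lambda/\sqrt2-z_{1-\alpha})$.
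\end{lemma}
\begin{proof}
Fix $\delta>0$ and $\kappa'>\kappa$. Let $\theta_1,\dots,\theta_d$ be independent copies of $\theta$ from Lemma~\ref{const}(ii), with primitives $\Theta_j(t)=\int_0^t\theta_j$. Let $M$ be the largest value of $\|\theta\|_*$. Choose a finite set $\mathcal T\subset[0,1)$ that contains a minimum point and a maximum point of every possible primitive. Put
\[
a=(1+\delta)\eps/d,\qquad w=2Ma,\qquad q=d\,|\mathcal T|\,w\to0.
\]
Given the $\theta_j$, generate a vector as follows. With probability $1-q$ its components are independent with densities $1+a\theta_j$ on $[0,1]$. With probability $q$, choose an index $j$ and a point $t\in\mathcal T$ uniformly, and set the $j$th component to $t$ and all others to $-1$. To make the margins continuous, insert a unit interval, called a window, into the real line at each point of $\mathcal T\cup\{-1\}$. A component equal to such a point is spread uniformly over its window, independently of everything else. If all $\theta_j$ are replaced by $0$, the resulting distribution is exchangeable.

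The window of $t\in\mathcal T$ has mass $w$ in every margin. At the fraction $y\in[0,1]$ of this window, the $j$th margin equals $(1-q)a\Theta_j(t)+yw$ plus a term that depends on $t$ only. Hence at
\[
y_j(t)=\tfrac12-(1-q)a\Theta_j(t)/w\in[0,1]
\]
it takes a value $u(t)$ that is the same for all $j$. For $t_1,\dots,t_d\in\mathcal T$ we obtain
\[
C(u(t_1),\dots,u(t_d))=w\sum_j\bigl(|\mathcal T\cap[0,t_j)|+y_j(t_j)\bigr)+(1-q)\prod_j\bigl(t_j+a\Theta_j(t_j)\bigr).
\]
The product differs from $\prod_jt_j$ by at most $dMa(\max\mathcal T+Ma)^{d-1}=o(da)$. So the right side equals
\[
-(1-q)a\sum_j\Theta_j(t_j)+o(da)
\]
plus a symmetric function of $t_1,\dots,t_d$.

By symmetry of $\theta$ and the law of large numbers, all but $o_P(d)$ indices can be arranged in pairs $(j,k)$ with $\theta_k=-\theta_j$. In each pair let $t_j$ be a minimum point and $t_k$ a maximum point of $\Theta_j$. Exchanging $t_j$ and $t_k$ increases $\Theta_j(t_j)+\Theta_k(t_k)$ by $\|\theta_j\|_*+\|\theta_k\|_*$. Doing so in all pairs shows that $\mu(C)\ge(1-o_P(1))da$. Thus $\mu(C)\ge\eps$ with probability tending to $1$.

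The data can be simulated, without knowing the $\theta_j$, from independent variables $\xi_{ij}$ ($i\le n$, $j\le d$) with densities $1+a\theta_j$. Averaged over the $\theta_j$, their likelihood ratio with respect to the uniform law is $\prod_jL_j$, where $L_j=\E_\theta\prod_i(1+a\theta(\xi_{ij}))$. Under the uniform law, with expectation $\E_0$, the $L_j$ are independent and identically distributed. For $1\le m\le4$,
\[
\E_0L_1^m=\E(1+x)^n,\qquad x=\int_0^1\prod_{j\le m}(1+a\theta_j)-1=a^2\sum_{j<k\le m}\langle\theta_j,\theta_k\rangle+O(a^3).
\]
By symmetry, $\E x=0$ and the inner products are uncorrelated. Since $na^2\sqrt d\to(1+\delta)^2\lambda$, the binomial expansion gives
\[
\E_0L_1^m=1+\binom m2\frac{v^2}d+o(1/d),\qquad v^2=\tfrac12(1+\delta)^4\lambda^2\,\E\langle\theta,\theta'\rangle^2>0.
\]
Hence $d\,\E_0(L_1-1)^2\to v^2$ and $d\,\E_0(L_1-1)^4\to0$. By Lyapunov's theorem $\sum_j(L_j-1)\to N(0,v^2)$. Moreover $\sum_j(L_j-1)^2\to v^2$ and $\max_j|L_j-1|\to0$ in probability. Therefore $\log\prod_jL_j\to N(-v^2/2,v^2)$. By the Neyman--Pearson lemma, the average power of any test of level $\alpha$ is at most $\Phi(v-z_{1-\alpha})+o(1)$. As $v\le(1+\delta)^2\kappa'\lambda/\sqrt2$, letting $\delta\downarrow0$ and $\kappa'\downarrow\kappa$ finishes the proof.
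\end{proof}

For bounds at fixed $d$ and $\eps$ we use a simpler standard fact. If $L$ is the likelihood ratio of a mixture of alternatives with respect to a distribution from the hypothesis, then every test of level $\alpha$ has average power at most
\begin{equation}\label{chi}
\alpha+\tfrac12(\E_0L^2-1)^{1/2}.
\end{equation}
We may compute $L$ in any experiment from which the data can be simulated. Let $\pi_0(j)=d+1-j$ be the order reversing permutation.

\begin{example}\label{exsmall}
For $\eps\le\pi^{-2}$, the function $1+\pi^2\eps\sin(2\pi(u_1-u_d))$ is the density of a copula $C$. Integration gives $C(\bm u)-C(\bm u_{\pi_0})=\eps$ at $\bm u=(\frac12,1,\dots,1,\frac14)$. With respect to the independence copula, $\E_0L^2=(1+\pi^4\eps^2/2)^n$.
\end{example}

\begin{example}\label{exlarge}
Let $k=\lfloor d/2\rfloor$, $0<\gamma<1$ and $a,p\in[0,1]$. Let $s_1,\dots,s_k$ be signs, and extend them by $s_{d+1-j}=-s_j$, so that a middle index gets $0$. The component $X_j$ is a label in $\{0,1,2\}$ plus an independent uniform variable on $[0,1]$. The labels come from a mixture of two parts.
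\begin{itemize}
\item With probability $1-\gamma$ they are independent, each equal to $1$ with probability $p$ and to $0$ otherwise.
\item With probability $\gamma$ they are independent, the $j$th equal to $0$ with probability $(1+as_j)/2$ and to $2$ otherwise.
\end{itemize}
For $a=0$ the distribution is exchangeable. Now let $\gamma a=(1-\gamma)p$. Then $F_j(1)$ for $s_j=1$ and $F_j(2)$ for $s_j=-1$ have a common value $t$. Put $u_j=t$ if $s_j=1$, and $u_j=1$ otherwise. Then
\begin{equation}\label{gap}
\begin{split}
C(\bm u_{\pi_0})-C(\bm u)&=(1-\gamma)\bigl(1-(1-p)^k\bigr)-\gamma\Bigl(\bigl(\tfrac{1+a}2\bigr)^k-\bigl(\tfrac{1-a}2\bigr)^k\Bigr)\\
&\ge(1-\gamma)\bigl(1-(1-p)^k-p\bigr),
\end{split}
\end{equation}
because $x^k-y^k\le x-y$ when $x\ge y\ge0$ and $x+y=1$.

Given $\eps_0<1$, choose $\gamma$ and $M$ with $(1-\gamma)(1-e^{-M\eps_0})>\eps_0$, and put $p=M\eps/k$. By concavity, $1-(1-p)^k\ge(1-e^{-M\eps_0})\eps/\eps_0$ for $\eps\le\eps_0$. So for $d\ge d_1(\eps_0)$ and all $\eps\le\eps_0$, we have $a,p\le1$ and the right side of \eqref{gap} is at least $\eps$. Moreover $a=O(\eps/d)$.

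Take $s_1,\dots,s_k$ independent and fair, and let $\bm s'$ be an independent copy of $\bm s$. The data can be simulated from $n$ draws of the second part. For these draws, with respect to $a=0$,
\[
\E_0L^2=\E\prod_{j\le k}(1+a^2s_js_j')^{2n}\le\cosh(2na^2)^k\le\exp(2n^2a^4k).
\]
\end{example}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume \eqref{regime} and fix $\delta>0$. Reject if $P^\circ$ does not exist, or if it exists and $Z>z_{1-\alpha}+\delta$. By Lemma~\ref{adm} we may ignore the event that $P$ is not admissible.

Under the hypothesis, $P^\circ$ then exists, because $P$ is a possible choice. By Lemma~\ref{quad} we have $Q/\sigma\to0$. By Lemma~\ref{stat} the rejection probability tends to $1-\Phi(z_{1-\alpha}+\delta)<\alpha$. This holds along every sequence of distributions, hence uniformly. So the test has level $\alpha$ from some point on.

If $\mu(C)\ge\eps$ and $P^\circ$ exists, then Lemma~\ref{quad} and $\eps/r\to\sqrt\lambda$ give $Q\ge(1-o(1))\eps^2/d$. That is, $Q/\sigma\ge\kappa\lambda/\sqrt2-o(1)$. Applying Lemma~\ref{stat} and letting $\delta\downarrow0$, we find that
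\begin{equation}\label{attain}
\liminf\beta_n(d,\eps)\ge\Phi(\kappa\lambda/\sqrt2-z_{1-\alpha})
\end{equation}
under \eqref{regime}. Together with Lemma~\ref{sharp} this proves (b).

For the upper bound in (a), fix $\lambda$ such that the right side of \eqref{attain} exceeds $\beta$. There is a $d_0$ with $n^*(d,\eps)\le\lceil\lambda d^{3/2}/\eps^2\rceil$ for all $d\ge d_0$ and all $\eps$, since a sequence of exceptions would contradict \eqref{attain}.

For $d<d_0$ we use the empirical copula $\hat C$, that is, the empirical distribution function of the observations transformed by their empirical margins. Let $G_n$ be the empirical distribution function of the copies of $\bm U$, and let $e_j$ be the uniform error of the $j$th empirical margin. Then $G_n(\bm u-\bm e)\le\hat C(\bm u)\le G_n(\bm u+\bm e)$, so $\|\hat C-C\|_\infty\le\|G_n-C\|_\infty+\sum_je_j$. Integrating the tail bounds quoted in the proof of Lemma~\ref{adm} gives, for all $n$ and $d$ and with absolute constants,
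\begin{equation}\label{plug}
\E|\mu(G_n)-\mu(C)|=O\bigl(\sqrt{d/n}\bigr),\qquad\E|\mu(\hat C)-\mu(C)|=O\bigl(d/\sqrt n\bigr).
\end{equation}
Rejecting when $\mu(\hat C)>\eps/2$ and using Markov's inequality gives $n^*=O(d^2/\eps^2)$, which suffices for $d<d_0$.

For the lower bound with $d\ge d_1(\eps_0)$, Example~\ref{exlarge} gives $\E_0L^2\le\exp(O(n^2\eps^4/d^3))$. So \eqref{chi} is smaller than $\beta$ if $n\le c\,d^{3/2}/\eps^2$ and $c$ is small. For $d<d_1(\eps_0)$ use Example~\ref{exsmall} if $\eps\le\pi^{-2}$, and $n^*\ge1$ otherwise.
\end{proof}

\section{Additional Results}
Three neighbouring problems have different exponents. In each case the usual empirical statistic has the optimal order.

\begin{theorem}\label{add}
Let $d\ge2$ and $0<\eps\le1/11$. The following orders are exact, up to constants that depend only on $\alpha$ and $\beta$.
\begin{enumerate}
\item[(i)] If the margins are known, the testing problem of Theorem~\ref{main} requires $d/\eps^2$ observations.
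\item[(ii)] With unknown continuous margins, testing the hypothesis that $C(\bm u)=C(\bm u_{\pi_0})$ for all $\bm u$, against $\sup_{\bm u}|C(\bm u)-C(\bm u_{\pi_0})|\ge\eps$, requires $d^2/\eps^2$ observations.
\item[(iii)] With unknown continuous margins, the minimax mean absolute error for estimating $\mu(C)$ from $n$ observations is $\min\{1,d/\sqrt n\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from \eqref{plug}, which also holds when only $\pi_0$ is used in the definition of $\mu$. For bounded $d$, the lower bounds follow from Example~\ref{exsmall}; in (iii) take its parameter to be a small multiple of $n^{-1/2}$ and use Le Cam's two-point bound. For large $d$ they follow from Examples \ref{exknown}, \ref{exrev} and \ref{exest} in the Appendix.
\end{proof}

So in high dimension exchangeability can be tested with far fewer observations than are needed to estimate $\mu$ to the same accuracy. It is also cheaper to test all $d!$ symmetries than to test $\pi_0$ alone. The reason is \eqref{hs}: full exchangeability spreads the noise of the centered margins evenly over $d-1$ directions, whereas invariance under $\pi_0$ allows it to concentrate in one.

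\appendix
\section{Examples}

\begin{example}\label{exknown}
This example adapts the second moment calculation for the planted partition model; compare \citet{MNS}. Let $d\ge4$, $k=\lfloor d/4\rfloor$ and $a=11\eps$. Take disjoint sets $B_1,B_2$ of $2k$ indices each. Split both into pairs, and give the two members of each pair opposite signs $s_i$. Choose a two-element set $\{i,j\}$ with probability $(1+as_is_j)/\binom d2$ if $i\in B_1$ and $j\in B_2$, and every other two-element set with probability $1/\binom d2$. Given this set, let the components of $\bm U$ be independent, uniform on $[1-2/d,1]$ for its two members and uniform on $[0,1-2/d]$ for the others.

Each index is chosen with probability $2/d$, so the margins are uniform. If $u_j=1$ on a set $B$ and $u_j=1-2/d$ elsewhere, then $C(\bm u)$ is the probability that the chosen set lies in $B$. Let $B$ consist of the positive half of $B_1$ and either half of $B_2$. Comparing the two choices gives $\mu(C)\ge2ak^2/\binom d2\ge\eps$. For $a=0$ the copula is exchangeable.

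Let the signs be fair and independent across pairs. Put $x=4na^2/\binom d2$, and let $R_1,R_2$ be independent sums of $k$ independent fair signs. For $xk<1$,
\[
\E_0L^2=\E(1+xR_1R_2/n)^n\le\E e^{xR_1R_2}\le\E e^{x^2kR_1^2/2}\le(1-x^2k^2)^{-1/2}.
\]
Since $xk=O(n\eps^2/d)$, the bound \eqref{chi} proves the lower bound in Theorem~\ref{add}(i).
\end{example}

\begin{example}\label{exrev}
In Example~\ref{exlarge} take $s_1=\dots=s_k=1$ and change the second part of the mixture as follows. With probability $(1+a)/2$ the first $k$ labels are $0$ and the last $k$ labels are $2$. Otherwise the first $k$ are $2$ and the last $k$ are $0$. A middle label is an independent fair choice of $0$ or $2$.

The margins are unchanged, and for $a=0$ the distribution is invariant under $\pi_0$. For $\gamma a=(1-\gamma)p$, the difference $C(\bm u_{\pi_0})-C(\bm u)$ equals the last expression in \eqref{gap}. So it reaches $\eps$ with $a=O(\eps/d)$. The data can be simulated from $n$ tosses of a single coin, for which $\E_0L^2=(1+a^2)^n$. By \eqref{chi}, this proves the lower bound in Theorem~\ref{add}(ii).
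\end{example}

\begin{example}\label{exest}
In Example~\ref{exrev} let $k\ge11$, $\gamma=1/4$ and $p=1/k$, and let $a$ run through $[0,3/k]$. For $a=0$ all margins agree and the first part of the mixture is exchangeable, so $\mu(C)\le1/4$. For $a=3/k$ we have $\gamma a=(1-\gamma)p$, so $\mu(C)\ge\frac34(1-e^{-1}-\frac1{11})>0.4$.

Divide $[0,3/k]$ into $m=\lceil3\sqrt n/k\rceil$ equal steps. Over one of them $\mu$ changes by at least $0.15/m$, which has order $\min\{1,d/\sqrt n\}$. The step has length at most $n^{-1/2}$, so the likelihood ratio between its endpoints has second moment at most $(1+\frac4{3n})^n\le e^{4/3}$. The total variation distance of the two samples is therefore at most $\frac12(e^{4/3}-1)^{1/2}<0.84$. Le Cam's two-point bound gives the lower bound in Theorem~\ref{add}(iii).
\end{example}

\end{document}
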